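# Multi-Task Averaging Can Improve Every Task and Match the Oracle under Finite Variance Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task averaging estimates the means of $B$ distributions by shrinking each empirical mean towards those of similar tasks. Its nonparametric guarantees carry a remainder term or hold only on a favorable event, so they allow a task to be harmed by the others. We construct an estimator whose mean squared error is strictly below that of the empirical mean for every task and every configuration of means. This holds for all distributions on a Hilbert space with finite variance and effective dimension at least $D$. Such a guarantee is possible exactly when $D>2$ and the task has at least three observations. With $3\lceil\log B\rceil$ observations per task, the same estimator attains the oracle improvement up to $O(\sqrt{\log B/D})$. Some growth of the sample size is necessary for this gain: with a fixed number $N$ of observations, it already fails for $\exp(O(\log^N D))$ tasks, even for kernel mean embeddings with a bounded kernel.

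## 1 INTRODUCTION

Sharing data between estimation problems is easiest to justify if none of them can lose from it. We ask whether this can be guaranteed for means, without knowledge of the distributions and without giving up the benefits of sharing.

Let $\mathbb P_1,\dots,\mathbb P_B$ be square integrable distributions, called *tasks*, on a separable real Hilbert space $\mathcal H$. Their means are $\mu_i$ and their covariance operators are $\Sigma_i$. We observe independent *bags*
$$(X^{(i)}_k)_{1\le k\le N_i}\overset{\text{i.i.d.}}{\sim}\mathbb P_i,\qquad 1\le i\le B.$$
The error on task $i$ is $\mathrm{MSE}(i,\hat\mu)=\mathbb E\|\hat\mu-\mu_i\|^2$. The baseline is the naive estimator $\hat\mu_i^{\rm NE}$, the empirical mean of bag $i$, whose error is $s_i^2=\operatorname{tr}\Sigma_i/N_i$. We write $\Delta_{ij}=\|\mu_i-\mu_j\|$.

Our only distributional assumption is a lower bound on the *effective dimension* $d_{\rm eff}=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$. Let
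$$\mathcal P(D)=\{\mathbb P:\ 0<\operatorname{tr}\Sigma<\infty,\ d_{\rm eff}\ge D\}.$$
This class contains skewed, discrete and heavy-tailed distributions of unknown scale. Such generality matters for kernel mean embeddings (KME), where $X=\phi(Z)$ for a feature map $\phi$ and no symmetry can be expected.

We require two properties of a single estimator:

1. **No negative transfer.** Its error on task $i$ is strictly below $s_i^2$, whatever the other tasks are.
2. **Oracle gain.** In high effective dimension, it does almost as well as an estimator that is told which tasks are similar.

### 1.1 Relation to Previous Work

Stein (1956) and James and Stein (1961) showed that a Gaussian sample mean is dominated in dimension at least three. The condition $d_{\rm eff}>2$ appears in Bock (1975), and George (1986) obtained Gaussian minimax estimators that shrink towards several targets. Extensions rely on spherical symmetry (Brandwein and Strawderman, 2012) or on structure such as Stein kernels (Fathi et al., 2022). For unrestricted nonparametric families, Meeden et al. (1985) prove admissibility results instead.

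For KME, Muandet et al. (2016) obtain domination when a positive lower bound on the optimal shrinkage coefficient is known. Their data-driven estimators, and those of Utpala and Sriperumbudur (2022), satisfy oracle inequalities with a remainder. The latter authors point out that they cannot show exact improvement in the nonparametric setting.

Multi-task averaging is due to Feldman et al. (2014). Our starting point is Marienwald et al. (2021), who select neighboring tasks by testing and show that the resolution $\sqrt{\log B/D}$ improves with the dimension. Their bounds hold on the event that all tests succeed. For a kernel bounded by $L^2$, their analysis reaches this resolution when $N\gtrsim D^2L^2/\operatorname{tr}\Sigma$.

The closest work is Blanchard et al. (2024), who handle unknown covariances and unequal bags by testing and by penalized convex aggregation. They assume Gaussian data, bounded data or, for the testing method, fourth moments. Their bounds approach the oracle as the dimension grows, but do not give property 1. Chakraborty and Maity (2026) study the related cost of adapting to unknown sources.

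Section 2 defines the estimator. Section 3 states its guarantees, two impossibility results and the consequences for KME. The proofs are in Appendices A to F.

## 2 METHOD

Fix a task and drop its index. Its empirical mean is $\bar X$. Conditionally on the other bags, their naive estimators are $M=B-1\ge1$ fixed *targets* $\nu_1,\dots,\nu_M$. Put
$$\tau_j=\frac{\|\mu-\nu_j\|^2}{s^2},\qquad \bar g=\frac1M\sum_{j=1}^M\frac1{1+\tau_j}.$$

### 2.1 Overview of the Approach

Ideal linear shrinkage towards $\nu_j$ gains $s^2/(1+\tau_j)$. This tends to zero as the target recedes, so a remainder $\epsilon s^2$ is too large for property 1, however small $\epsilon$ is. We therefore combine two estimators whose gain and harm are both measured by $\bar g$.

The *safe* estimator always gains a small multiple of $s^2\bar g$. The difficulty is that, under skewness, an estimated noise level is correlated with $\bar X$. We cancel this effect geometrically. For linearly independent $x,y$, let $\theta(x,y)$ be their angle, and let $p$ be the point closest to $0$ on the line through $x$ and $y$. Define
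$$G(x,y)=\|x-y\|\,\theta(x,y)\,\frac p{\|p\|},\tag{1}$$
with $G=0$ for dependent pairs. The divergence theorem on a triangle shows that $\mathbb E\langle X_1+X_2-2\mu,G(X_1,X_2)\rangle\ge0$ for every square integrable distribution. Two corrections, which use a third observation, deal with heavy tails.

The *aggregation* estimator attains the oracle gain up to a small relative error $\beta$. It can do harm, but we design it so that the harm is $O(\beta s^2\bar g)$. A weight of order $\beta$ on the safe estimator then pays for this harm and preserves the gain.

### 2.2 Proposed Approach

The inputs are $D>2$ and an integer $m$ with $1\le m\le N/3$. Set
$$\beta=\sqrt{m\,M^{1/m}/D}.$$

**Safe estimator.** Let $W_1,W_2,W_3$ be the means of three disjoint sets of $n=\lfloor N/3\rfloor$ observations. With $D'=\min(D,4)$ and the map $h_{D'}$ of Theorem 3 below, define
$$\hat\mu^{\rm safe}=\bar X-\frac{3n}{NM}\sum_{j=1}^M h_{D'}(W_1-\nu_j,W_2-\nu_j,W_3-\nu_j).$$

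**Aggregation estimator.** Partition the bag into $3m$ blocks whose sizes differ by at most one, with means $Z_1,\dots,Z_{3m}$. For a set $I$ of blocks, let $Y_I$ be the mean of the observations in them. Partition the blocks into three groups $I_1,I_2,I_3$ of $m$ blocks, and let $w_g$ be the fraction of observations in $I_g$. Define
$$\rho_j=\max_{|I|=m}\|Y_I-\nu_j\|,\qquad
\hat v_j=\langle\bar X,\bar X-\nu_j\rangle-\sum_{g=1}^3w_g\operatorname*{med}_{l\notin I_g}\langle Z_l,Y_{I_g}-\nu_j\rangle,$$
where med is the $(m+1)$-th smallest of the $2m$ values. Let $\hat\omega$ minimize
$$\hat f(\omega)=\Big\|\sum_j\omega_j(\nu_j-\bar X)\Big\|^2-2\sum_j\omega_j(\hat v_j-\beta\rho_j^2)$$
over $\Omega=\{\omega\ge0:\sum_j\omega_j\le1\}$, and put $\hat\mu^{\rm agg}=\bar X+\sum_j\hat\omega_j(\nu_j-\bar X)$.

The penalty follows the idea of Q-aggregation (Dai et al., 2012; Blanchard et al., 2024). The block medians are the median-of-means device (see Lugosi and Mendelson, 2019).

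**Final estimator.** With an absolute constant $C_0$ fixed in Appendix C, set
$$\tilde\mu=\gamma\,\hat\mu^{\rm safe}+(1-\gamma)\,\hat\mu^{\rm agg},\qquad\gamma=\min(1,C_0\beta).\tag{2}$$

## 3 THEORETICAL RESULTS

### 3.1 A General Result under Finite Variance

**Theorem 1.** *Let $D>2$, $N_i\ge3m$ and $\mathbb P_i\in\mathcal P(D)$. The estimator (2) for task $i$ has the following two properties.*

*(a) With $c_{D'}>0$ from Theorem 3,*
$$\frac{\mathrm{MSE}(i,\tilde\mu_i)}{s_i^2}\le1-\frac{\gamma c_{D'}}{2(B-1)}\sum_{j\ne i}\frac{s_i^2}{s_i^2+s_j^2+\Delta_{ij}^2}<1.$$

*(b) For an absolute constant $C$ and every probability vector $\omega\in\mathbb R^B$,*
$$\mathrm{MSE}(i,\tilde\mu_i)\le\mathrm{MSE}\Big(i,\sum_j\omega_j\hat\mu_j^{\rm NE}\Big)+C\beta\Big(s_i^2+\sum_{j\ne i}\omega_j(\Delta_{ij}^2+s_j^2)\Big).$$

**Corollary 2.** *Suppose that all tasks belong to $\mathcal P(D)$ with $D>2$, and that $s_j^2\le\bar\sigma^2$ and $N_j\ge3\lceil\log B\rceil$ for all $j$. Take $m=\lceil\log B\rceil$. Then $\mathrm{MSE}(i,\tilde\mu_i)<s_i^2$ for all $i$.*

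*Moreover, for any $\tau\ge0$, let $V_i$ be the number of $j\ne i$ with $\Delta_{ij}^2\le\tau\bar\sigma^2$. Let $\mathcal N$ be the covering number of the means at radius $\sqrt\tau\,\bar\sigma/2$. Then*
$$\frac{\mathrm{MSE}(i,\tilde\mu_i)}{\bar\sigma^2}\le\frac{\tau V_i+1}{(1+\tau)V_i+1}+C\sqrt{\frac{\log B}D},\tag{3}$$
$$\frac1B\sum_i\frac{\mathrm{MSE}(i,\tilde\mu_i)}{\bar\sigma^2}\le\frac{\tau+\mathcal N/B}{1+\tau}+C\sqrt{\frac{\log B}D}.\tag{4}$$

**Discussion.**

- Strict improvement also holds conditionally on the other bags. It therefore survives any corruption of those bags that is independent of bag $i$.
- The leading terms in (3) and (4) are those of Marienwald et al. (2021). Here they hold unconditionally, for the true neighbors, and for all $\tau$ at once. The estimator knows neither $\tau$ nor $\bar\sigma$.
- The remainder has the order of their Gaussian resolution. Boundedness is not needed, and the required bag size falls from order $D^2$ to order $\log B$.

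### 3.2 When Negative Transfer Can Be Excluded

The safe estimator rests on the following statement about three observations.

**Theorem 3.** *For every $D>2$ there are a Borel map $h_D:\mathcal H^3\to\mathcal H$ and a constant $c_D>0$ such that, for i.i.d. observations from any $\mathbb P\in\mathcal P(D)$,*
$$\mathbb E\Big\|\frac{X_1+X_2+X_3}3-h_D(X_1,X_2,X_3)-\mu\Big\|^2\le\frac{\operatorname{tr}\Sigma}3-c_D\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma+\|\mu\|^2}.$$

With $m=1$, Theorem 1(a) needs only $D>2$ and $N_i\ge3$. No number of additional tasks can relax either condition.

**Proposition 4.** *Let $\dim\mathcal H\ge\max(D,2)$ and fix the distributions of the other tasks. If $D\le2$ or $N_i\le2$, no estimator satisfies $\mathrm{MSE}(i,\hat\mu)<s_i^2$ for all $\mathbb P_i\in\mathcal P(D)$.*

### 3.3 Bags of Fixed Size

For Gaussian tasks, the oracle gain is available whenever $\log B=o(D)$, regardless of the bag size. This fails for kernel mean embeddings.

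**Theorem 5.** *Let $N,n\ge1$ and let $q$ be a prime with $N<q\le2N$. There are a kernel with $k(z,z)=1$ and a family $\mathcal F$ of distributions with*
$$\log|\mathcal F|\le\binom{n+N}N\log q$$
*that has the following properties. Every member has $d_{\rm eff}\ge q^n-1$ in feature space, and all members have the same naive risk $s^2$ for bags of size $N$. For every $B$ and all estimators, some choice of tasks in $\mathcal F$ gives*
$$\frac1B\sum_i\mathrm{MSE}(i,\hat\mu_i)\ge0.3\,s^2.$$

Fix $N$, take $D=q^n-1$ and $B=|\mathcal F|^2$, and let $n\to\infty$. Then $\log B=O(\log^ND)$, and the right side of (4) with $\tau=0$ tends to zero. Hence no estimator satisfies (4) for bags of fixed size.

In the other direction, for fixed $N\ge3$, Theorem 1 gives the oracle gain whenever $B=o(D^{\lfloor N/3\rfloor})$.

### 3.4 Consequences for Kernel Mean Embedding

Theorem 1 applies to any kernel with separable feature space and $\mathbb Ek(Z,Z)<\infty$. The estimator (2) is a linear combination of feature vectors, and its coefficients depend only on kernel evaluations. Each $\rho_j$ involves at most $8^m$ sets, which is polynomial in $B$ when $m\le\lceil\log B\rceil$.

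For normalized kernels, such as the Gaussian kernel, safe shrinkage towards zero has a closed form, and $D>1$ suffices. Put $d_{kl}=1-k(Z_k,Z_l)$. Let $\bar d_k$ be the average of $d_{kl}$ over $l\ne k$. Let $\bar d_{-k}$ be the average over pairs of distinct indices that both differ from $k$.

**Proposition 6.** *Assume $k(z,z)=1$, $N\ge3$ and $d_{\rm eff}\ge D>1$. Define*
$$\check\mu=\frac1N\sum_{k=1}^N\Big(1-\frac\alpha N\big[(1+b)\bar d_k-b\,\bar d_{-k}\big]\Big)\phi(Z_k).$$
*For $b=\min(1,\frac{D-1}2)$ and $\alpha=b/18$, its error is at most $s^2-b^2s^4/54$. For $\alpha=b=\frac12$, its error is at most $s^2-(\frac34-\frac{17}{8D})s^4$.*

## 4 CONCLUSION

Negative transfer can be excluded for every task under finite variance alone, and doing so costs asymptotically nothing in high effective dimension. We determined exactly which effective dimensions and bag sizes permit this guarantee. We also showed that the blessing of dimensionality for exponentially many kernel means requires growing bags.

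The estimator needs a valid lower bound $D$. The constants in Theorems 1 and 3 are far from optimized, and we make no claim about numerical performance. For fixed $N$, the critical number of tasks lies between $D^{\lfloor N/3\rfloor}$ and $\exp(O(\log^ND))$, and its exact order remains open.

## A An Inequality for Triangles

Write $|x\wedge y|$ and $|x\wedge y\wedge z|$ for the area of the parallelogram and the volume of the parallelepiped spanned by these vectors. The divergence computation below is the one behind the monotonicity formula for minimal surfaces (Simon, 1983).

**Lemma 7.** *For $x_1,x_2,x_3\in\mathcal H$, with the convention $0/0=0$,*
$$\sum_{\rm cyclic}\langle x_1+x_2-2x_3,G(x_1,x_2)\rangle\ge\frac{2|x_1\wedge x_2\wedge x_3|^2}{\max_k\|x_k\|^4}.$$

*Proof.* If the points lie on a line, both sides vanish. Otherwise they form a triangle of area $A>0$, whose plane is at some distance $h\ge0$ from the origin.

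For $\zeta>0$, let $F(z)=z/(\|z\|^2+\zeta)$ and
$$G_\zeta(x,y)=\|x-y\|^2\,\Pi\int_0^1F(x+t(y-x))\,dt,$$
where $\Pi$ is the projection onto $(x-y)^\perp$. Every point of the segment projects to $p$. If $p=0$, then $G_\zeta=G=0$. If $p\ne0$, the arc length integral of $\|p\|/\|z\|^2$ over the segment equals $\theta(x,y)$, so $G_\zeta\to G$ as $\zeta\to0$.

The component of $x_1+x_2-2x_3$ orthogonal to the edge $[x_1,x_2]$ is $4A/\|x_1-x_2\|$ times the outward unit normal of that edge. The cyclic sum for $G_\zeta$ is therefore $4A$ times the outward flux of $F$. The divergence of $F$ along the plane is
$$\frac2{\|z\|^2+\zeta}-\frac{2(\|z\|^2-h^2)}{(\|z\|^2+\zeta)^2}=\frac{2(h^2+\zeta)}{(\|z\|^2+\zeta)^2}.$$
By the divergence theorem, the sum is at least $8A^2h^2/(\max_k\|x_k\|^2+\zeta)^2$. Use $|x_1\wedge x_2\wedge x_3|=2Ah$ and let $\zeta\to0$. ∎

## B Proof of Theorem 3

Write $T=\operatorname{tr}\Sigma$, $\lambda=\|\Sigma\|_{\rm op}$ and $\delta=1-2/D$, so that $T-2\lambda\ge\delta T$. All maps below are positively homogeneous of degree one, so we may assume $T+\|\mu\|^2=1$. The letter $C$ denotes absolute constants, and $C_K$ denotes constants depending only on $K$.

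Put $\varepsilon_k=X_k-\mu$, $r_k=\|X_k\|$, $z=\max_{k\le3}\|\varepsilon_k\|$, and
$$\Gamma(H)=\mathbb E\langle\varepsilon_1+\varepsilon_2+\varepsilon_3,H\rangle,\quad
\Phi=\mathbb E\frac{\|\varepsilon_1\|^4}{1+\|\varepsilon_1\|^2},\quad
U_R=\mathbb E[r_1^2;\,r_1>R].$$
Subtracting $\alpha H$ from the sample mean changes the risk by
$$-\tfrac23\alpha\,\Gamma(H)+\alpha^2\,\mathbb E\|H\|^2.\tag{5}$$
We construct $H$ with $\Gamma(H)\gtrsim\Phi$ and $\mathbb E\|H\|^2\lesssim\Phi$. We will use
$$\Phi\ge T^2/2,\qquad U_2\le8\Phi,\qquad\mathbb P(r_1<1/2)\le C\Phi.\tag{6}$$
The first bound is Jensen's inequality. For the second, $r_1>2$ implies $\|\varepsilon_1\|\ge r_1/2>1$. The third follows from the first if $T>1/4$. If $T\le1/4$, it holds because $r_1<1/2$ implies $\|\varepsilon_1\|\ge1/3$. Note also that $\Phi\le\mathbb E[z^4/(1+z^2)]\le3\Phi$.

**Step 1: the map $G(X_1,X_2)$.** Always $\|G\|\le2\pi z$. If $T<1/2$, then $\|\mu\|^2>1/2$, so $\theta(X_1,X_2)\le C\min(1,z)$. If $T\ge1/2$, then $\Phi\ge1/8$. In both cases $\mathbb E\|G\|^2\le C\Phi$.

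By independence, $\Gamma(G)=\mathbb E\langle X_1+X_2-2X_3,G(X_1,X_2)\rangle$. Exchangeability and Lemma 7 give, for any $R>0$,
$$\Gamma(G)\ge\frac2{3R^4}\,\mathbb E\big[|X_1\wedge X_2\wedge X_3|^2;\ \max_kr_k\le R\big]\ge0.$$
Suppose $U_R\le\delta T/2$. Then $\mathbb E[r_1^2;r_1\le R]\ge1/2$, and every subspace $L$ of dimension at most two satisfies
$$\mathbb E[\operatorname{dist}(X_1,L)^2;\,r_1\le R]\ge T-2\lambda-U_R\ge\delta T/2.$$
Write the volume as a product of successive distances to spans, and integrate over $X_3,X_2,X_1$ in turn. This yields
$$U_R\le\delta T/2\quad\Longrightarrow\quad\Gamma(G)\ge\frac{\delta^2T^2}{12R^4}.\tag{7}$$

**Step 2: large residuals.** With $e_k=x_k-(x_1+x_2+x_3)/3$, define
$$H_1=\frac{\sum_k\|e_k\|^2e_k}{\sum_k\|x_k\|^2}.$$
We claim that, for an absolute constant $C_1$,
$$\mathbb E\|H_1\|^2\le C\Phi,\qquad\Gamma(H_1)\ge\Phi/54-C_1T^2.\tag{8}$$
Since $\sum\|e_k\|^2\le\min(\sum r_k^2,3z^2)$, we have $\|H_1\|\le\sqrt3z$. This proves (8) when $T\ge1/2$.

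Let $T<1/2$. If $z\le1/2$, all $r_k$ exceed $1/5$. Hence $\|H_1\|\le Cz\min(1,z^2)$, which gives the first bound. Let $z'$ be the second largest of the $\|\varepsilon_k\|$. Expanding around the largest error gives
$$\Big\langle\sum_k\varepsilon_k,\sum_k\|e_k\|^2e_k\Big\rangle\ge\Big(\frac8{27}-\frac2{27}\Big)z^4-Cz^3z'.$$
The right side is at least $z^4/9$ unless $z\le Cz'$. Since $\sum r_k^2\le6(1+z^2)$ and $\|H_1\|\le Cz^3$, in either case
$$\Big\langle\sum_k\varepsilon_k,H_1\Big\rangle\ge\frac{z^4}{54(1+z^2)}-Cz'^4.$$
Finally, $\mathbb Ez'^4\le\sum_{k<l}\mathbb E\|\varepsilon_k\|^2\|\varepsilon_l\|^2=3T^2$. This proves (8).

It remains to offset $-C_1T^2$ when $U_R$ is large, where (7) does not apply. Steps 3 and 4 do this.

**Step 3: a third observation at the origin.** For a map $\psi$ of two variables, let
$$J(\psi)=\mathbb E\langle X_1+X_2-3\mu,\psi(X_1,X_2)\rangle.$$
Define
$$b(x,y)=\frac{\|y\|x+\|x\|y}{\|x\|+\|y\|},\qquad\psi_0(x,y)=x+y-3b(x,y).$$
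The map $b$ is 2-Lipschitz in each argument, and $\|b\|\le(\|x\|+\|y\|)/2$. Also $\langle x+y,b\rangle=\|x\|\|y\|+\langle x,y\rangle$. With $\bar r=\mathbb Er_1$, it follows that
$$J(\psi_0)=2T+Q(X),\qquad Q(X):=-5\|\mu\|^2-3\bar r^2+9\langle\mu,\mathbb Eb(X_1,X_2)\rangle.$$

We first show that $Q(\xi)\ge-4\operatorname{Var}\xi$ for a real variable $\xi$. For its positive and negative parts put $a_\pm=\mathbb E\xi_\pm$, $u_\pm=\mathbb E\xi_\pm^2$ and $b_\pm=\mathbb Eb(\xi_{1\pm},\xi_{2\pm})$. Since $b$ vanishes on pairs of opposite sign,
$$Q(\xi)+4\operatorname{Var}\xi=\sum_\pm(4u_\pm-12a_\pm^2+9a_\pm b_\pm)+(12a_+a_--9a_+b_--9a_-b_+).$$
For $x,y\ge0$ we have $b=2xy/(x+y)$. Thus $b_\pm\le a_\pm\mathbb P(\pm\xi>0)$, and the last bracket is nonnegative. Cauchy–Schwarz, applied to $\sqrt{xy/(x+y)}$ and $\sqrt{xy(x+y)}$, gives $b_\pm\ge a_\pm^3/u_\pm$ when $u_\pm>0$. Each term of the sum is then zero or at least $(2u_\pm-3a_\pm^2)^2/u_\pm\ge0$.

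For general $X$, we have $\mathbb E|X_1\wedge X_2|=\mathbb E[r_1\operatorname{dist}(X_2,\mathbb RX_1)]$. So there is a unit vector $e$ for which $\varphi=\mathbb E\operatorname{dist}(X,\mathbb Re)$ satisfies $\bar r\varphi\le\mathbb E|X_1\wedge X_2|$. Replacing $X$ by $\langle X,e\rangle e$ changes $\mu$, $\bar r$ and $\mathbb Eb$ by at most $\varphi$, $\varphi$ and $4\varphi$. All three have size at most $\bar r$ before and after, so $Q$ changes by at most $61\bar r\varphi$. Therefore
$$J(\psi_0)\ge2T-4\lambda-61\,\mathbb E|X_1\wedge X_2|.$$

Next, $\langle x+y,G(x,y)\rangle=2|x\wedge y|\theta$, which gives
$$J(-G)=\mathbb E\big[|X_1\wedge X_2|\,\theta\big]-\tfrac32\Gamma(G).$$
Given $\eta>0$, put $K=61^2/\eta$. Distinguishing whether $\theta\le\eta/61$ shows that $61|x\wedge y|\le\eta\|x\|\|y\|+K|x\wedge y|\theta$. Hence $\psi=\psi_0-KG$ satisfies
$$J(\psi)\ge2\delta T-\eta-2K\Gamma(G).\tag{9}$$

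**Step 4: a third observation near the origin.** Let $t=\max(r_1,r_2)$. For $\Lambda\ge1$ define
$$w(r,t)=\min\Big\{1,\frac1\Lambda\log_+\frac t{4r}\Big\},\qquad H_2=w(r_3,t)\,\psi(X_1,X_2),$$
with $w(0,t)=1$. Write $w=w(r_3,t)$, $w_1=w(r_3,1)$ and $j=\langle X_1+X_2-3\mu,\psi\rangle$. The identities of Step 3 give
$$\|\psi\|\le C_Kt,\qquad|j-r_1^2-r_2^2|\le C_K(r_1r_2+t).\tag{10}$$
Both $w$ and $w_1$ vanish outside $E=\{r_3<1/2\}\cup\{t>2\}$. By (6), $\mathbb E[1+t^2;E]\le C\Phi$. In particular, $\mathbb E\|H_2\|^2\le C_K\Phi$ and $\bar w_1:=\mathbb Ew_1\le C\Phi$.

Since $w_1$ is independent of $(X_1,X_2)$,
$$\Gamma(H_2)=\mathbb E[w\langle X_3,\psi\rangle]+\bar w_1J(\psi)+\mathbb E[(w-w_1)j].$$
The first term is at least $-C_K\Phi/\Lambda$, because $wr_3\le t\mathbf 1_E/\Lambda$. For the last term we use $|w-w_1|\le|\log t|\mathbf 1_E/\Lambda$ and split it into three parts.

- On $\{t\le2\}$ we have $|j|\le C_Kt$. This part contributes at least $-C_K\Phi/\Lambda$.
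- On $\{t>2\}$, the remainder in (10) contributes at least $-C_K\Lambda^{-1}\mathbb E[t^2(1+\min(r_1,r_2));t>2]$. The expectation is at most $4U_2\le32\Phi$.
- On $\{t>2\}$ we have $w\ge w_1$. Put $R=8e^\Lambda$ and $\bar w_R=\mathbb Ew(r_3,R)\ge\bar w_1$. The terms $r_1^2+r_2^2$ contribute at least $2(\bar w_R-\bar w_1)U_R$.

Moreover $\bar w_R\ge\mathbb P(r_3\le2)\ge3/4$. Combining these bounds with (9), we obtain
$$\Gamma(H_2)\ge\min(\delta T,U_R)-(C\eta+C_K/\Lambda)\Phi-2K\Gamma(G).\tag{11}$$

**Step 5: combination.** Put $a=\delta/(2C_1)$. Choose first $\eta$ and then $\Lambda$ so that $C\eta+C_K/\Lambda\le a/108$. These choices depend only on $D$. Set
$$H=(2K+6R^4/\delta)\,G+aH_1+H_2.$$
By (8) and (11),
$$\Gamma(H)\ge\frac{a\Phi}{108}+\Big[\frac{6R^4}\delta\Gamma(G)+\min(\delta T,U_R)-\frac{\delta T^2}2\Big].$$
If $U_R>\delta T/2$, the bracket is nonnegative because $T\le1$. Otherwise it is nonnegative by (7).

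We also have $\mathbb E\|H\|^2\le A_D\Phi$ for a constant $A_D$ depending only on $D$. Take $h_D=\alpha H$ with $\alpha=a/(324A_D)$. Then (5) is at most $-\alpha^2A_D\Phi\le-\alpha^2A_DT^2/2$. ∎

## C Proof of Theorem 1 and Corollary 2

We condition on the other bags and use the notation of Section 2. Let $\mathcal R$ denote conditional mean squared error.

**The safe estimator.** The $W_k$ are i.i.d. with covariance $\Sigma/n$, so their law belongs to $\mathcal P(D')$. The error $\bar X-\mu$ equals $(3n/N)(\bar W-\mu)$ plus an independent centered term. By Theorem 3, the correction for target $j$ alone lowers the risk by at least
$$\Big(\frac{3n}N\Big)^2c_{D'}\frac{(\operatorname{tr}\Sigma/n)^2}{\operatorname{tr}\Sigma/n+\tau_js^2}\ge\frac{c_{D'}s^2}{1+\tau_j},$$
where we used $N\le5n$. By convexity,
$$\mathcal R(\hat\mu^{\rm safe})\le s^2(1-c_{D'}\bar g).\tag{12}$$

**Moment bounds.** Assume $\beta\le1$. Each block has at least $N/(6m)$ observations. Its mean therefore has variance at most
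$$\lambda'=6ms^2/D=6\beta^2M^{-1/m}s^2$$
in every unit direction.

We use the following fact. Let $\xi_1,\dots,\xi_p$ be independent with $\mathbb E\xi_l^2\le\lambda'$. Suppose a random variable $\kappa\ge0$ is such that at least $\ell$ of the $|\xi_l|$ are at least $\kappa$. Then
$$\mathbb E\kappa^{2\ell}\le\sum_{|S|=\ell}\prod_{l\in S}\mathbb E\xi_l^2\le2^p\lambda'^\ell.\tag{13}$$

Let $u_{gj}$ be the unit vector in direction $Y_{I_g}-\nu_j$, or zero if that difference vanishes. Put
$$A_{gj}=\operatorname*{med}_{l\notin I_g}\langle Z_l-\mu,u_{gj}\rangle,\qquad\kappa_j=\max_g(-A_{gj})_+,\qquad\kappa_*=\max_{g,j}|A_{gj}|.$$
For $v_j=\langle\bar X-\mu,\bar X-\nu_j\rangle$ we have $\hat v_j-v_j=-\sum_gw_g\|Y_{I_g}-\nu_j\|A_{gj}$. Hence
$$-\kappa_*\rho_j\le\hat v_j-v_j\le\kappa_j\rho_j.\tag{14}$$
At least $m$ of the $2m$ values defining $A_{gj}$ have modulus at least $|A_{gj}|$. If $A_{gj}<0$, at least $m+1$ do. Applying (13) conditionally on group $g$ gives
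$$\mathbb E\kappa_*^2\le(3M4^m)^{1/m}\lambda'\le72\beta^2s^2,\qquad\mathbb E\kappa_j^{2m+2}\le3\cdot4^m\lambda'^{m+1}.\tag{15}$$

Let $S_l$ be the sum of the centered observations in block $l$. Then
$$\max_{|I|=m}\|Y_I-\mu\|\le\frac6N\sup_{\|u\|\le1}\sum_l|\langle S_l,u\rangle|.$$
For each $u$, the last sum has expectation at most $\sqrt{3mN\|\Sigma\|_{\rm op}}\le\sqrt3Ns$, since $m\le D$. With independent random signs $\sigma_l$, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$\mathbb E\sup_{\|u\|\le1}\Big|\sum_l\big(|\langle S_l,u\rangle|-\mathbb E|\langle S_l,u\rangle|\big)\Big|^2\le16\,\mathbb E\Big\|\sum_l\sigma_lS_l\Big\|^2=16N^2s^2.$$
Consequently,
$$\mathbb E\rho_j^2\le Cs^2(1+\tau_j).\tag{16}$$

**The gain from aggregation.** Put $\mu_\omega=\bar X+\sum_j\omega_j(\nu_j-\bar X)$ and
$$f(\omega)=\|\mu_\omega-\mu\|^2-\|\bar X-\mu\|^2=\Big\|\sum_j\omega_j(\nu_j-\bar X)\Big\|^2-2\sum_j\omega_jv_j.$$
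For any $\omega\in\Omega$, the inequality $\hat f(\hat\omega)\le\hat f(\omega)$ and (14) imply
$$f(\hat\omega)\le f(\omega)+2\sum_j\omega_j(\kappa_*\rho_j+\beta\rho_j^2)+2\max_j(\kappa_j\rho_j-\beta\rho_j^2)_+.\tag{17}$$
The last two terms sum to at most $3\beta\sum_j\omega_j\rho_j^2+3\kappa_*^2/(2\beta)$. By (15) and (16), there is an absolute constant $C_2$ with
$$\mathcal R(\hat\mu^{\rm agg})\le\mathcal R(\mu_\omega)+C_2\beta s^2\Big(1+\sum_j\omega_j\tau_j\Big).\tag{18}$$

**The harm from aggregation.** We claim that if also $\beta\le1/(386C_2)$, then
$$\mathcal R(\hat\mu^{\rm agg})\le s^2(1+2316\,\beta\bar g).\tag{19}$$
If some $\tau_j<192$, apply (18) with weight $1/(1+\tau_j)$ on that target alone. The risk is then at most $s^2(192/193+2C_2\beta)\le s^2$.

Now suppose that all $\tau_j\ge192$. Let $u_j=(\mu-\nu_j)/\|\mu-\nu_j\|$. Let $\kappa_j'$ be the negative part of the $m$-th largest of the $3m$ values $\langle Z_l-\mu,u_j\rangle$. Taking for $I$ the blocks with the $m$ largest values shows that $\rho_j\ge s\sqrt{\tau_j}-\kappa_j'$.

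At least $m+1$ of these values have modulus at least $\kappa_j'$. By (13) and (15), $\bar\kappa_j=\max(\kappa_j,\kappa_j')$ satisfies
$$\mathbb E\bar\kappa_j^{2m+2}\le4\cdot8^m\lambda'^{m+1}.$$
If $\kappa_j\rho_j>\beta\rho_j^2$, then $s\sqrt{\tau_j}\le\kappa_j'+\kappa_j/\beta\le2\bar\kappa_j/\beta$. Therefore
$$2\,\mathbb E(\kappa_j\rho_j-\beta\rho_j^2)_+\le\mathbb E\bigg[\frac{\bar\kappa_j^2}{2\beta}\Big(\frac{4\bar\kappa_j^2}{\beta^2s^2\tau_j}\Big)^m\bigg]\le\frac{12\beta s^2}M\Big(\frac{192}{\tau_j}\Big)^m\le\frac{2316\,\beta s^2}{M(1+\tau_j)}.$$
Summing over $j$ and using (17) with $\omega=0$ proves (19).

**The mixture.** Let $c_4$ be the constant of Theorem 3 for $D=4$, and set $C_0=\max(2,\,386C_2,\,4632/c_4)$.

If $\gamma<1$, then $\beta<1/2$. This forces $D>4$, so $D'=4$, and (19) applies. Convexity, (12) and (19) give
$$\mathcal R(\tilde\mu)\le s^2(1-\gamma c_{D'}\bar g/2).$$
If $\gamma=1$, the same bound follows from (12) alone.

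For $\gamma<1$ we also have $\mathcal R(\tilde\mu)\le C_0\beta s^2+\mathcal R(\hat\mu^{\rm agg})$. For $\gamma=1$ we have $\mathcal R(\tilde\mu)\le s^2\le C_0\beta s^2$. So $\tilde\mu$ always satisfies (18) with constant $C_0+C_2$.

Now integrate over the other bags, using $\mathbb E\|\hat\mu_j^{\rm NE}-\mu_i\|^2=\Delta_{ij}^2+s_j^2$. This gives (b). Applying Jensen's inequality to $\bar g$ gives (a). ∎

**Proof of Corollary 2.** For $m=\lceil\log B\rceil$ we have $\beta\le\sqrt{em/D}$. In (b), give each of the $V_i$ neighbors the weight $1/((1+\tau)V_i+1)$, and give the remaining weight to task $i$. The bias–variance decomposition bounds the risk of this average by
$$\bar\sigma^2\,\frac{(\tau V_i+1)^2+V_i+\tau V_i^2}{((1+\tau)V_i+1)^2}=\bar\sigma^2\,\frac{\tau V_i+1}{(1+\tau)V_i+1}.$$
The neighbors have total weight at most $1/(1+\tau)$, so the remainder is at most $2C\beta\bar\sigma^2$. This proves (3).

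The leading term of (3) is at most $(\tau+(V_i+1)^{-1})/(1+\tau)$. Partition the tasks according to a minimal cover. Tasks in the same cell are neighbors, so $\sum_i(V_i+1)^{-1}\le\mathcal N$. This proves (4). ∎

## D Proof of Proposition 4

By Jensen's inequality, we may average the estimator over the other bags and over the order of the observations.

If $D\le2$, then $\mathcal P(D)$ contains the distributions $\mathcal N(\mu,I_2)$ on a fixed plane. The sample mean is admissible for this family under squared loss (Stein, 1956), so it cannot be strictly improved everywhere.

Let $N=2$ and write the estimator as $\bar X+g(X_1,X_2)$ with $g$ symmetric. Fix a point $x$ and $d=\lceil D\rceil$ orthogonal vectors $a_1,\dots,a_d$ of equal positive length, with average $\bar a$. For small $p>0$, put mass $p/d$ on each $x+a_l$, mass $p^2/2$ on each of $x\pm\bar a$, and the rest on $x$. The covariance is $(p/d)\sum_la_l\otimes a_l$, so this distribution belongs to $\mathcal P(D)$.

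Suppose its excess risk $\mathbb E[\|g\|^2+2\langle\bar X-\mu,g\rangle]$ is negative for all small $p$. Letting $p\to0$ gives $g(x,x)=0$. The coefficient of $p$ then gives
$$\sum_{l=1}^d\big(\|g(x,x+a_l)\|^2+\langle a_l,g(x,x+a_l)\rangle\big)\le0.$$
Sum this inequality over the vertices of a $d$-dimensional cube, taking the $a_l$ to be the edges leaving each vertex. Each edge occurs once in each direction, so the inner products cancel. Thus $g$ vanishes on every edge.

Every segment is an edge of such a cube. Hence $g\equiv0$, which contradicts strict improvement. For $N=1$, the limit $p\to0$ already gives $g\equiv0$. ∎

## E Proof of Theorem 5

The use of low-degree polynomials to imitate a high-dimensional product space with few points is inspired by the short code of Barak et al. (2015).

Let $Q=q^n$. Let $\mathcal H$ be the space of complex functions on $\mathbb F_q^n$, with real inner product $Q^{-1}\sum_x\operatorname{Re}(\overline{u(x)}v(x))$. We use the linear kernel on its unit sphere.

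For a polynomial $f$ over $\mathbb F_q$ of degree at most $N$, let $\mathbb P_f$ be the law of the function
$$X(x)=\sqrt q\;e^{2\pi\mathrm if(x)/q}\,\mathbf 1\{\ell(x)=0\},$$
where $\ell$ is a uniformly random nonconstant affine function. Let $\mathcal F$ be the family of these laws. Counting coefficients gives the bound on $|\mathcal F|$. We have
$$\|X\|=1,\qquad\mu_f=q^{-1/2}e^{2\pi\mathrm if/q},\qquad T:=\operatorname{tr}\Sigma=1-1/q.$$

The $Q$ indicators $\mathbf 1\{\ell(x)=0\}$ have variance $T/q$ and a constant sum. Their pairwise covariances are all equal, because the affine group is doubly transitive. Their covariance matrix therefore has operator norm $(T/q)\,Q/(Q-1)$. It follows that $\operatorname{Var}\langle u,X\rangle\le T\|u\|^2/(Q-1)$, which means $d_{\rm eff}\ge Q-1$.

Draw the polynomials of the $B$ tasks independently and uniformly. The other bags then carry no information about a given task. Its own bag reveals only the hyperplanes $\{\ell_k=0\}$ and the values of $f$ on their union.

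For each $c\in\mathbb F_q$, replacing $f$ by $f+c\,\ell_1\cdots\ell_N$ preserves both the prior and the data. So, at every $x$ outside the union, $f(x)$ is conditionally uniform and $\mu_f(x)$ has conditional variance $1/q$. A given $x$ lies outside the union with probability $(1-1/q)^N$. The Bayes risk divided by $s^2=T/N$ is therefore at least
$$\frac Nq\Big(1-\frac1q\Big)^{N-1}\ge\frac Nq\,e^{-N/q}\ge\frac12e^{-1/2}>0.3,$$
since $1/2\le N/q<1$. Some choice of tasks has averaged risk at least the Bayes risk. ∎

## F Proof of Proposition 6

Write $X_k=\phi(Z_k)$ and $\varepsilon_k=X_k-\mu$. Then $\check\mu=\bar X-(\alpha/N)U$, where $U$ is the average of
$$h=[(1+b)d_{12}-b\,d_{23}]\,X_1$$
over ordered triples of distinct indices. With $\Gamma$ as in Appendix B, Jensen's inequality bounds the excess risk by $N^{-2}(\alpha^2\mathbb E\|h\|^2-2\alpha\Gamma(h))$.

Put $T=\operatorname{tr}\Sigma=1-\|\mu\|^2$, $y_k=\langle\mu,\varepsilon_k\rangle$ and $g_{kl}=\langle\varepsilon_k,\varepsilon_l\rangle$. Since $\|X_1\|=1$,
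$$\langle\varepsilon_1+\varepsilon_2+\varepsilon_3,X_1\rangle=T-y_1+y_2+y_3+g_{12}+g_{13},$$
$$(1+b)d_{12}-b\,d_{23}=T-(1+b)y_1-y_2+by_3-(1+b)g_{12}+bg_{23}.$$
The variables $1$, $y_k$ and $g_{kl}$ for $k<l$ are orthogonal. Put $Q=\mathbb Ey_1^2$ and $S=\mathbb Eg_{12}^2=\operatorname{tr}\Sigma^2\le T^2/D$. Then
$$\Gamma(h)=T^2+2bQ-(1+b)S,$$
$$\mathbb E\|h\|^2=T^2+2(1+b+b^2)Q+(1+2b+2b^2)S.$$

For the first choice of parameters, $D\ge1+2b$ and $b\le1$. Hence $\Gamma(h)\ge b(T^2+Q)/3$ and $\mathbb E\|h\|^2\le6(T^2+Q)$. The excess risk is at most $-b^2T^2/(54N^2)$.

For $\alpha=b=1/2$, the excess risk is at most $N^{-2}(-\frac34T^2-\frac18Q+\frac{17}8S)$. Substituting $s^2=T/N$ gives both claims. ∎
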